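# The Integrality Gap of Stochastic Survivable Network Design with Spanning Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the two-stage stochastic survivable network design problem with $n$ nodes, $K$ scenarios, arbitrary scenario-dependent costs, and all pairwise requirements between $1$ and $R$. For fixed $R\ge3$ and $K=\lfloor n^\kappa\rfloor$ with fixed $\kappa\ge1$, we show that the stronger semi-directed formulation of Ljubić, Mutzel, and Zey has worst-case integrality gap $(R-2+\kappa+o(1))\ln n$. The same formula holds after every scenario is replaced by its integer hull, so no inequalities derived from single scenarios can improve the leading term. The undirected formulation has a strictly larger leading term when $\kappa>R-1$. For fixed $R\ge4$ and $K\le n^2$, the problem is NP-hard to approximate within $(R-2-\varepsilon)\ln n$, while randomized rounding achieves $(R+\varepsilon)\ln n$ for large $n$.

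## 1 Introduction

*Motivation.* In the two-stage stochastic survivable network design problem (SSNDP), some edges are bought before costs and connectivity requirements are known. The network is completed once one of $K$ scenarios is revealed. Ljubić, Mutzel, and Zey [13] strengthen the undirected cut model $(UD)$ by orienting the solution of each scenario. They obtain two semi-directed models, $(SD_1)$ and the stronger $(SD_2)$, and suggest that such models may lead to better approximation algorithms.

Their orientation constraints and strengthened L-shaped cuts each come from a single scenario. We ask how much orientation gains in the worst case, and how much more any strengthening of this kind could gain. The limit is the model $(CH)$, which contains the integer hull of every scenario.

If nodes may have requirement zero, the problem is already as hard as Label Cover for Steiner trees [9]. We therefore study *spanning* instances, in which every node must be connected and some pairs need up to $R$ edge-disjoint paths.

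*Previous work.* For one scenario the gap is at most two, whatever the requirements [10]. The case $R=1$ is the stochastic spanning tree problem. It has an LP-based $O(\log n+\log K)$-approximation [4] and is logarithmically hard to approximate [8]. To our knowledge, no lower bound that grows with $R$ was known for spanning instances. For capacitated network design with requirements within a factor $\gamma$ of each other, Chakrabarty et al. [2] obtain an $O(\gamma\log n)$-approximation from Karger's sampling method [11].

Our upper bounds build on this sampling method and on counting cuts through tree packings [12]. The idea of paying for missed constraints by counting them on nested subsets comes from quasi-uniform sampling [3, 17].

*Our Contribution.* For spanning instances with arbitrary nonnegative costs we prove the following.

1. For fixed $R\ge3$, fixed $\kappa\ge1$, and $K=\lfloor n^\kappa\rfloor$, both $(SD_2)$ and $(CH)$ have worst-case gap $(R-2+\kappa+o(1))\ln n$. In this range $(SD_2)$ is asymptotically optimal among all models that treat the scenarios one at a time.
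2. If in addition $\kappa>R-1$, the gap of $(UD)$ is larger by at least $(1-o(1))\ln n$ and by at most $(3+o(1))\ln n$.
3. For fixed $\delta>0$, $2\le R\le n^{1-\delta}$, and $n\le K\le\exp(n^{1-\delta})$, all four models have gap $\Theta(R\log n+\log K)$.
4. For fixed $R\ge4$ and $\varepsilon>0$, approximation within $(R-2-\varepsilon)\ln n$ is NP-hard, even if $K\le n^2$.

Thus each additional unit of connectivity adds $\ln n$ to the gap. The lower bounds need only one node pair with requirement above one, and it is the same pair in all scenarios. They use widely varying costs, so they do not conflict with the small gaps observed in [13]. We do not determine the leading constant for $R=2$ or for $K<n$.

## 2 ILP models

**Problem Definition.** We are given a simple graph $G=(V,E)$ with $n$ nodes and first-stage costs $c^0\ge0$. Scenario $k\in\{1,\dots,K\}$ has probability $p^k$, costs $c^k\ge0$, and requirements $r^k_{ij}\in\{1,\dots,R\}$ for all $i\ne j$, where $R<n$. A solution consists of edge sets $E^0,\dots,E^K$ such that $E^0\cup E^k$ contains $r^k_{ij}$ edge-disjoint $i$–$j$ paths for all $i,j,k$. Its cost is $c^0(E^0)+\sum_kp^kc^k(E^k)$. We assume that a solution exists and write $OPT$ for the minimum cost.

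For $W\subseteq V$, let $\delta(W)$ be the set of edges with exactly one end in $W$. For $\emptyset\ne W\ne V$, let $r^k(W)=\max_{i\in W,j\notin W}r^k_{ij}$. Sums over cuts count each bipartition once.

### 2.1 Undirected and semi-directed models

Write $y^k=x^0+x^k$. The LP-relaxation of $(UD)$ minimizes $c^0x^0+\sum_kp^kc^kx^k$ subject to

$$y^k(\delta(W))\ge r^k(W),\qquad x^0,x^k\ge0,\qquad y^k\le1\qquad\text{for all }k\text{ and }\emptyset\ne W\ne V.$$

Model $(SD_2)$ follows the orientation approach of [14]. It selects a root of maximum requirement in each scenario and adds arc variables $z^k\ge0$ with $x^0_e\le z^k_{ij}+z^k_{ji}\le y^k_e$ for $e=\{i,j\}$. The arcs entering $W$ must carry at least $r^k(W)/2$ if $r^k(W)\ge2$. They must carry at least $1$ if $r^k(W)=1$ and $W$ does not contain the root.

Call a vector $u\ge0$ *tree-dominating* if there is a random spanning tree $T$ with $\Pr[e\in T]\le u_e$ for all $e$. By the Tutte–Nash-Williams theorem (see [16]), this holds exactly when every partition of $V$ into $q$ parts is crossed by edges of total $u$-value at least $q-1$.

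**Lemma 1.** *In an LP solution of $(UD)$, each $2y^k$ is tree-dominating. In an LP solution of $(SD_2)$, each $y^k$ is tree-dominating.*

*Proof.* Fix a partition into $q\ge2$ parts. Adding the undirected cut constraints of the parts shows that the crossing edges have value at least $q/2$. In $(SD_2)$, each of the $q-1$ parts without the root is entered by arcs of value at least $1$. □

### 2.2 Scenario-hull model

Let $H_k$ be the convex hull of the binary vectors $(x^0,x^k)$ that satisfy the constraints of $(UD)$ for scenario $k$. Model $(CH)$ minimizes the same objective subject to $(x^0,x^k)\in H_k$ for all $k$. Its value is the dual decomposition bound of [1].

The constraints of $(SD_2)$ separate by scenario, and every integer solution admits suitable arc values [13, Lemma 3]. Together with [13, Lemmas 2 and 4], this gives

$$LP(UD)\le LP(SD_1)\le LP(SD_2)\le LP(CH)\le OPT.$$

For a model $F$, let $\Gamma_F$ be the supremum of $OPT/LP(F)$ over instances with parameters $n,K,R$ and $LP(F)>0$. Then $\Gamma_{CH}\le\Gamma_{SD_2}\le\Gamma_{SD_1}\le\Gamma_{UD}$.

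## 3 Lower bounds

### 3.1 Chain instances

Let $w=R-1\ge1$. Take the complete graph on $n\ge2m+2$ nodes. Distinguish two nodes $s,t$ and a matching of $m$ edges $e=\{e^-,e^+\}$ that avoids them. The matching edges are called *links*. In every scenario $r_{st}=R$, and all other requirements are $1$.

A *chain* is a sequence of $h\ge2$ nonempty sets of links, called *bundles*. A *pattern* consists of $w$ *ordinary* chains and at most one *bare* chain, with all bundles pairwise disjoint. A link set *serves* the pattern if it meets every bundle of at least one chain.

Each pattern defines a set of *free edges*. For a chain $B_1,\dots,B_h$, define hubs $v_0=s$, $v_h=t$, and, for $0<i<h$, $v_i=e^+$ for one chosen $e\in B_i$. The free edges are:

- (i) for every $e\in B_i$, the edge $\{v_{i-1},e^-\}$ and, unless $e^+=v_i$, the edge $\{e^+,v_i\}$;
- (ii) for every ordinary chain, the edges of the path $v_0v_1\cdots v_h$;
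- (iii) an edge from $s$ to every node other than $s,t$ that is not an end of a link in the pattern.

No free edge is a link.

Given $K$ patterns, create one scenario of probability $1/K$ for each. In this scenario the free edges cost $0$ and all other edges cost $Km$. In the first stage a link costs $1$, and any other edge costs the average of its scenario costs. The assumption $\sum_kp^kc^k_e\ge c^0_e$ of [13] is then satisfied.

**Lemma 2.** *If a link set $X$ together with the free edges is feasible for a scenario, then $X$ serves its pattern. The converse holds if the pattern has no bare chain. Hence $OPT$ is at least the minimum size of a link set serving all patterns, with equality if there are no bare chains.*

*Proof.* Suppose that $X$ misses a bundle in each chain, and choose one such bundle per chain. Let $W$ consist of the hubs preceding the chosen bundles, the nodes attached to these hubs in (i), and the nodes attached in (iii). Then $W$ separates $s$ from $t$. Exactly $w$ free edges leave $W$, and the only links leaving $W$ are those of the chosen bundles. So the requirement $R=w+1$ fails.

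Without a bare chain, the free edges connect all nodes and contain the $w$ edge-disjoint $s$–$t$ paths of (ii). One link from each bundle of a chain, together with edges from (i), forms another such path.

Finally, any purchase of positive cost other than a first-stage link contributes at least $m$, and the set of all $m$ links serves every pattern. An edge of first-stage cost zero is free in every scenario. This gives the statement about $OPT$. □

### 3.2 Random patterns

Fix the shape of a pattern: chain $j$ has $h$ bundles of size $d_j$, and $m=h\sum_jd_j$.

**Lemma 3.** *Let $\rho,\varepsilon\in(0,1)$ and*

$$\pi=\prod_j\Bigl(1-\bigl(1-(1-\rho)^{d_j}\bigr)^h\Bigr).$$

*If $\pi-\exp(-\varepsilon^2\rho m/2)\ge m/K$, then there are $K$ patterns of this shape with $OPT>(1-\varepsilon)\rho m$.*

*Proof.* Independently for each pattern, assign the links to the $m$ positions by a uniformly random bijection. A fixed set $X$ of $\lfloor(1-\varepsilon)\rho m\rfloor$ links then occupies a uniformly random set of $|X|$ positions.

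If positions were instead occupied independently with probability $\rho$, every chain would have an empty bundle with probability exactly $\pi$. This event is preserved when occupied positions are removed. By the Chernoff bound, the independent experiment occupies fewer than $|X|$ positions with probability at most $\exp(-\varepsilon^2\rho m/2)$. Hence $X$ fails to serve a random pattern with probability at least $m/K$.

The expected number of sets of this size that serve all patterns is at most $2^m(1-m/K)^K<1$. Now apply Lemma 2. □

**Theorem 4.** *Fix $\delta>0$. If $2\le R\le n^{1-\delta}$ and $n\le K\le\exp(n^{1-\delta})$, then*

$$\Gamma_{CH}\ge(1-o(1))\Bigl((R-1)\ln\frac n{R-1}+\ln\frac Kn\Bigr).$$

*Proof.* Let $L=w\ln(n/w)+\ln(K/n)$. Then $\delta w\ln n\le L\le n^{1-\delta}(1+\ln n)$. Use $w$ ordinary chains, each with $h$ bundles of size $d$, where

$$d=\Bigl\lceil\frac{L\ln n}{w}\Bigr\rceil,\qquad h=\Bigl\lfloor\frac{n-2}{2wd}\Bigr\rfloor,\qquad m=whd.$$

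For large $n$ we have $n/w\ge h\ge n/(5L\ln n)\ge n^{\delta/2}$.

For any pattern of this shape, choose a uniformly random chain and a uniformly random link from each of its bundles. Buy these links in the first stage and the free edges in the second. This is feasible for the scenario, and each link is chosen with probability $1/(wd)$, whatever the pattern. Therefore $LP(CH)\le m/(wd)=h$.

To bound $OPT$, put $a=(n/K)^{1/w}\le1$ and define $\lambda$ by $e^{-\lambda}=a\ln(4w)/h$. The bounds on $h$ give

$$0\le L-w\lambda\le w\ln\bigl(5(L/w)\ln n\,\ln(4w)\bigr)=o(L),$$

where the last step uses $L/w\ge\delta\ln n$. Let $\rho=1-e^{-\lambda/d}$ and $\varepsilon=1/\ln n$. Since $\lambda/d\le1/\ln n$, we get $\rho m=(1-o(1))Lh$.

By concavity of $1-e^{-x}$,

$$\pi\ge\bigl(1-e^{-a\ln(4w)}\bigr)^w\ge a^w\Bigl(1-\frac1{4w}\Bigr)^w\ge\frac{3n}{4K}.$$

Moreover, $\varepsilon^2\rho m/2\ge2L\ge\ln(4K/n)$ for large $n$. So $\pi-\exp(-\varepsilon^2\rho m/2)\ge n/(2K)\ge m/K$, and Lemma 3 gives $OPT\ge(1-o(1))Lh$. □

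### 3.3 A larger gap for the undirected model

The undirected model regards a bare chain as connected as soon as each of its bundles has value $1/2$. This lets us add a chain without raising $R$.

**Theorem 5.** *Fix $R\ge3$ and $\kappa>R-1$, and let $K=\lfloor n^\kappa\rfloor$. Then $\Gamma_{UD}\ge(R-1+\kappa-o(1))\ln n$.*

*Proof.* Let $d=\lceil\ln^2n\rceil$ and $h=\lfloor(n-2)/(4wd)\rfloor$. Use $w$ ordinary chains with bundles of size $d$ and one bare chain with bundles of size $wd$. Thus $m=2wdh$.

Give each link first-stage value $1/(2wd)$ and each free edge second-stage value $1$. The paths in (ii) carry $w$ units of $s$–$t$ flow. The bundles of the ordinary chains carry another $1/2$ in total, and the bare chain carries $1/2$. A cut containing no free edge has $s$ and $t$ on the same side, so it contains at least two entire bundles of the bare chain. Hence all cut constraints hold, and $LP(UD)\le h$.

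Fix $0<\varepsilon<\min\{1,\kappa-w\}$. Define $\rho$ by $(1-\rho)^d=q$, where $q=n^{-(w+\kappa-\varepsilon)/(2w)}\le1/h$. We have $1-(1-x)^h\ge hx/2$ for $0\le x\le1/h$. Therefore

$$\pi\ge(hq/2)^w\,(hq^w/2)=n^{1-\kappa+\varepsilon-o(1)}.$$

Also $\rho m=(w+\kappa-\varepsilon-o(1))h\ln n$, so Lemma 3 applies for large $n$. Letting $\varepsilon$ tend to zero proves the claim. □

## 4 Rounding

The following polynomial-time algorithm has a parameter $C\ge1$.

**Step 0: Relaxation.** Solve the LP-relaxation of $(UD)$ or $(SD_2)$. Let $LP$ be its value.

**Step 1: Sampling.** Choose independent uniform numbers $\xi_e\in[0,1)$. Put $e$ into $E^0$ if $\xi_e<Cx^0_e$, and into $E^k$ if $Cx^0_e\le\xi_e<Cy^k_e$. In either case $e$ is *drawn* for scenario $k$.

**Step 2: Repair.** For each $k$, give the drawn edges price zero and the others price $\bar c^k_e=\min\{c^0_e,p^kc^k_e\}$. Run Jain's algorithm [10] for the requirements $r^k$. Buy each additional edge in the stage that attains its price. Finally, remove the edges of $E^0$ from every $E^k$.

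Step 1 costs at most $C\cdot LP$ in expectation. Let $Y^k$ be the minimum price of completing the drawn edges to a feasible solution of scenario $k$. Jain's algorithm pays at most twice the price of any fractional solution, and $\bar c^ky^k\le c^0x^0+p^kc^kx^k\le LP$. So the total expected cost is at most

$$C\cdot LP+2\sum_k\mathbb E\min\{Y^k,LP\}.\tag{1}$$

From now on we consider one scenario and omit the index $k$. Call an edge *heavy* if $Cy_e\ge1$, and *light* otherwise. Heavy edges are always drawn. Let $b(W)$ be the number of heavy edges in $\delta(W)$, and call $r(W)-b(W)$ the *deficit* of $W$. Only cuts of positive deficit can be violated after Step 1, and they have $b(W)\le R-1$.

For a sum $Z$ of independent binary variables with mean $\mu\ge a>0$, we use the Chernoff bound

$$\Pr[Z\le a]\le e^{-\mu}(e\mu/a)^a.\tag{2}$$

### 4.1 Counting cuts

For a nonempty edge set $Q$, put $\nu(Q)=\min\{4|Q|,n\}$. Symmetric difference is denoted by $\triangle$.

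**Lemma 6.** *Let $T$ be a random spanning tree, and let $F$ be a forest on $V$.*

- *(a) For $0<\theta\le1$ we have $\sum_W\theta^{\mathbb E|T\cap\delta(W)|}\le e^{\theta n}$.*
- *(b) The cuts with at most $i$ edges of $F$ can be split into at most $\nu(Q)^i$ classes with the following property. For $W,W'$ in one class, there is a union $X$ of components of $F$ such that $(\delta(W)\triangle\delta(W'))\cap Q=\delta(X)\cap Q$.*
- *(c) Suppose that each cut of a family contains at most $i$ edges of $T$ with probability at least $\gamma>0$. Then the family has at most $\nu(Q)^i/\gamma$ distinct intersections with $Q$.*

*Proof.* (a) Cuts correspond bijectively to nonempty subsets of a fixed spanning tree. Hence $\sum_W\theta^{|T\cap\delta(W)|}\le(1+\theta)^{n-1}$. Take expectations and apply Jensen's inequality.

(b) Root each component of $F$, and let $V_f$ be the set of nodes below the edge $f$. Every $W$ is the symmetric difference of a union of components and the sets $V_f$ with $f\in F\cap\delta(W)$.

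Restricted to the ends of $Q$, the sets $V_f$ form a laminar family on at most $2|Q|$ points. Including the empty set, this family has at most $\nu(Q)$ members. Classify $W$ by the symmetric difference of its at most $i$ restricted sets. For $W,W'$ in one class, $W\triangle W'$ agrees with a union of components on the ends of $Q$.

(c) Apply (b) with $F=T$, where necessarily $\delta(X)=\emptyset$. For every outcome of $T$, at most $\nu(Q)^i$ intersections arise from cuts with at most $i$ tree edges. Each intersection of the family arises in this way with probability at least $\gamma$. □

### 4.2 Rounding the undirected model

**Theorem 7.** *For all $K$ and all $R<n$,*

$$\Gamma_{UD}\le(1+o(1))\Bigl((R+1)\ln\frac{en}{R+1}+\ln K\Bigr).$$

*Proof.* Let $\Lambda$ be the expression in the large parentheses, and let $\theta=(R+1)/n$. Choose $C>1$ with $C-1-\ln C=\Lambda$. Then $C=(1+o(1))\Lambda$.

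For a cut of positive deficit, let $\ell(W)$ be the $y$-value of its light edges. Then $\ell(W)\ge r(W)-b(W)\ge1$. By (2) with $a=\ell(W)$, the cut is violated with probability at most $e^{-\Lambda\ell(W)}$.

Lemma 1 provides a random tree with $\mathbb E|T\cap\delta(W)|\le b(W)+2\ell(W)$. Since $e^{-\Lambda}\le\theta^2$, Lemma 6(a) bounds the probability of any violation by

$$\sum_W\theta^{b(W)+2\ell(W)}\,\theta^{-b(W)}\bigl(e^{-\Lambda}\theta^{-2}\bigr)^{\ell(W)}\le e^{\theta n}\theta^{-(R+1)}e^{-\Lambda}=\frac1K,$$

where the sum runs over the cuts of positive deficit. By (1), the expected cost is at most $(C+2)LP$. □

### 4.3 Rounding the semi-directed model

For fixed $R$, Theorem 7 exceeds the lower bound by $3\ln n$. Orientation removes one $\ln n$ directly, through Lemma 1. We remove a second by identifying small edge sets whose failure accounts for many violated cuts at once. We remove the third by charging each repair to the cheapest edge of such a set.

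**Theorem 8.** *Fix $R\ge3$, $\kappa\ge1$, and $0<\varepsilon<1/4$, and let $K\le n^\kappa$. Put $\sigma=R-2+\kappa$ and $C=(1+4\varepsilon)\sigma\ln n$. Applied to $(SD_2)$, the algorithm has expected cost at most $(C+o(1))LP$.*

*Proof.* By (1), it suffices to show that $\mathbb E\min\{Y,LP\}=o(n^{-\kappa})LP$ for each scenario. Throughout, $n$ is large, and $\tilde O$ hides constants and powers of $\ln n$ that depend only on $R,\kappa,\varepsilon$.

**Removing small values.** This step is used only in the analysis. Let $N=\ln^4n$. If $y_e\ge1/N$, put $\hat y_e=y_e$. Otherwise, put $\hat y_e=1/N$ if $\xi_e<Ny_e$, and $\hat y_e=0$ if not. Then $\mathbb E\hat y=y$. Given $\hat y$, the light edges are drawn independently with probabilities $C\hat y_e$.

Let $u=\hat y/(1-1/\ln n)$. The Chernoff bound gives

$$\Pr[u(\delta(W))<y(\delta(W))]\le\exp\bigl(-\tfrac12y(\delta(W))\ln^2n\bigr).$$

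We have $y(\delta(W))\ge1$ for every cut, and $\sum_Wn^{-y(\delta(W))}\le e$ by Lemmas 1 and 6(a). So, except with probability $en\exp(-\frac12\ln^2n)=o(n^{-\kappa})$, all cuts satisfy $u(\delta(W))\ge y(\delta(W))$.

Fix such a $\hat y$ and delete the edges with $u_e=0$. Every remaining edge has $u_e\ge1/N$. The value crossing a partition is half the sum of the cut values of its parts, so $u$ is tree-dominating. Let $T$ be a corresponding random tree.

Let $A(W)$ be the set of light edges in $\delta(W)$. Heavy edges have $u_e\le1+o(1)$, so every cut of positive deficit satisfies

$$u(A(W))\ge r(W)-b(W)-\varepsilon.$$

By (2), any set $Q$ of light edges with $u(Q)\ge1-\varepsilon$ satisfies

$$\Pr[\text{fewer than }R\text{ edges of }Q\text{ are drawn}]\le n^{-(1+3\varepsilon)\sigma u(Q)}.\tag{3}$$

For $\alpha\ge1$ we have $(1+3\varepsilon)(\alpha-\varepsilon)\ge\alpha+\varepsilon$. Since $\sigma\ge2$, we also have $\alpha\sigma\ge\sigma+2(\alpha-1)$. Therefore

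$$n^{-(1+3\varepsilon)\sigma(\alpha-\varepsilon)}\le n^{-\kappa-\varepsilon}\,n^{-(R-4+2\alpha)}.\tag{4}$$

**Cuts that are rarely violated.** Consider the cuts with $b(W)\le\beta$ and $u(A(W))\ge\alpha-\varepsilon$. Lemma 6(a) gives $\sum_Wn^{-b(W)-u(A(W))}\le e$. By (3) and (4), the probability that one of these cuts is violated is at most

$$e\,n^\beta\bigl(n^{1-(1+3\varepsilon)\sigma}\bigr)^{\alpha-\varepsilon}\le e\,n^{-\kappa-\varepsilon}\,n^{\beta-\alpha-R+4}.$$

This is $o(n^{-\kappa})$ for $(\beta,\alpha)=(R-2,2)$, which covers all cuts of deficit at least two. It is also $o(n^{-\kappa})$ for $(\beta,\alpha)=(R-1,3)$.

It remains to repair the cuts of deficit one with $u(A(W))<3-\varepsilon$. We call their sets $A(W)$ *traces*. A single edge of its trace satisfies such a cut.

**Targets.** We single out three kinds of sets.

- A trace $A$ is *thin* if $u(A)<3/2-\varepsilon$.
- A *piece* is a set $A\cap\delta(X)$ of $u$-value at least $1-\varepsilon$, where $A$ is a thin trace, $\delta(X)$ contains no heavy edge, and $u(\delta(X))<3-2\varepsilon$.
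- A thin trace is *exceptional* if it contains no piece.

The *targets* are the pieces, the exceptional traces, and the traces that are not thin. Every trace contains a target.

Sort the light edges by nonincreasing price $\bar c$. Let $P_j$ consist of the first $j$ edges, and put $\nu=\nu(P_j)$. We claim the following bounds.

| Type of target | $u$-value at least | Number contained in $P_j$ |
|---|---|---|
| trace with $2-\varepsilon\le u(A)<3-\varepsilon$ | $2-\varepsilon$ | $\tilde O(\nu^{R+1})$ |
| trace with $3/2-\varepsilon\le u(A)<2-\varepsilon$ | $3/2-\varepsilon$ | $\tilde O(\nu^{R})$ |
| piece | $1-\varepsilon$ | $\tilde O(\nu^{2})$ |
| exceptional trace | $1-\varepsilon$ | $\tilde O(\nu^{R-1})$ |

By Markov's inequality, a trace of the first type contains at most two edges of $T$ with probability at least $\varepsilon/3$. A trace of the second type contains at most one with probability at least $\varepsilon/2$. Their cuts have at most $R-1$ further edges, so Lemma 6(c) gives the first two rows.

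Likewise, the cut of a thin trace has at most $R$ edges of $T$ with probability at least $1/4$. Hence

$$\text{the thin traces have }\tilde O(1)\text{ distinct intersections with any set of at most }3N\text{ light edges.}\tag{5}$$

A cut $\delta(X)$ in the definition of a piece has at most $3N$ edges. With probability at least $2\varepsilon/3$, at most two of them lie in $T$. So there are $\tilde O(\nu^2)$ possible sets $\delta(X)\cap P_j$. A piece inside $P_j$ is the intersection of such a set with a thin trace, and (5) gives the third row.

For the last row, let $F$ be a maximal forest among the edges outside $P_j$. A cut whose trace lies in $P_j$ meets $F$ only in heavy edges, hence in at most $R-1$ edges. Lemma 6(b) splits the exceptional traces inside $P_j$ into at most $\nu^{R-1}$ classes. By maximality of $F$, every union $X$ of its components has $\delta(X)\subseteq P_j$. Thus the symmetric difference of two distinct traces in one class is an entire cut without heavy edges.

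Fix a class and a member $A_0$. For any other member $A$, write $A\triangle A_0=\delta(X)$. This cut has value less than $3-2\varepsilon$, and $A\setminus A_0=A\cap\delta(X)$. Since $A$ contains no piece, $u(A\setminus A_0)<1-\varepsilon$. So $T$ avoids $A\setminus A_0$ with probability at least $\varepsilon$. This holds trivially for $A=A_0$.

For distinct members $A,A'$ with $A\cap A_0=A'\cap A_0$, these avoidance events are disjoint. Otherwise a spanning tree would avoid the nonempty cut $A\triangle A'$. Hence at most $1/\varepsilon$ members share an intersection with $A_0$. By (5), the class has $\tilde O(1)$ members. This proves the last row.

**The price of repair.** Call a target *missed* if none of its edges is drawn. Buying the last edge of every missed target, in the sorted order, repairs all remaining cuts.

Let $S_j$ be the expected number of missed targets inside $P_j$. Each row of the table has a value bound $\alpha-\varepsilon$ and a count $\tilde O(\nu^i)$ with $i\le R-3+2\alpha$. For pieces, this uses $R\ge3$. Since $\nu^i\le4jn^{i-1}$, inequalities (3) and (4) give

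$$S_j\le\eta j\quad\text{for all }j,\qquad\text{where }\eta=\tilde O(n^{-\kappa-\varepsilon}).$$

Write the sorted prices as $\bar c_1\ge\dots\ge\bar c_J$, and put $\bar c_{J+1}=S_0=0$. The expected price of these purchases is at most

$$\sum_j(S_j-S_{j-1})\bar c_j=\sum_jS_j(\bar c_j-\bar c_{j+1})\le\eta\sum_j\bar c_j\le\eta N\,\bar c\hat y.$$

Averaging over $\hat y$ gives at most $\eta N\cdot LP=o(n^{-\kappa})LP$. The events set aside earlier have probability $o(n^{-\kappa})$, and on them $\min\{Y,LP\}\le LP$. This completes the proof. □

Combining Theorems 4, 5, 7, and 8 gives the main result.

**Corollary 9.** *For spanning instances with fixed $R\ge3$, fixed $\kappa\ge1$, and $K=\lfloor n^\kappa\rfloor$, both $\Gamma_{SD_2}$ and $\Gamma_{CH}$ equal $(R-2+\kappa+o(1))\ln n$. If $\kappa>R-1$, then*

$$(R-1+\kappa-o(1))\ln n\le\Gamma_{UD}\le(R+1+\kappa+o(1))\ln n.$$

*Throughout the range of Theorem 4, all four models have gap $\Theta(R\log n+\log K)$.*

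## 5 Hardness of approximation

Inequalities that couple several scenarios are not covered by Theorem 4. We now show that the term $(R-2)\ln n$ is unavoidable for any polynomial-time method unless P = NP. We use two known polynomial-time reductions from a SAT formula $\varphi$. Both hold for every fixed $\varepsilon>0$.

**Hypergraph vertex cover [5].** For fixed $w\ge3$, one can compute a $w$-uniform hypergraph $(V_H,E_H)$ and a number $\tau>0$. If $\varphi$ is satisfiable, some vertex cover has size at most $\tau$. Otherwise, every vertex cover has size at least $(w-1-\varepsilon)\tau$.

**Set cover [6, 7, 15].** For fixed $\zeta>0$, one can compute a family $\mathcal S$ covering a universe $U$, and a number $q>0$, such that $|\mathcal S|,|\varphi|\le|U|^\zeta$. If $\varphi$ is satisfiable, at most $q$ sets suffice to cover $U$. Otherwise, at least $(1-\varepsilon)q\ln|U|$ sets are needed.

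The size condition is read off from the construction behind [6, Corollary 1.5]. Its sets are indexed by vertex–label pairs of a polynomial-size Label Cover instance. The ground set of its partition system can be taken to be an arbitrarily large fixed power of that size.

A link can occur only once in a pattern, so one chain cannot test a whole set cover instance. We therefore take many copies of the instance and test one element in each.

**Theorem 10.** *For fixed $R\ge4$ and $\varepsilon'>0$, it is NP-hard to approximate the SSNDP within $(R-2-\varepsilon')\ln n$ on spanning instances with requirements at most $R$ and $K\le n^2$.*

*Proof.* Let $w=R-1$, choose $\varepsilon$ small, and apply both reductions to the same formula. Choose $\zeta$ so small that $|V_H|,|E_H|,|\mathcal S|\le|U|^\varepsilon$. Take a prime $h$ with $4w|U|/\varepsilon\le h=O(|U|)$. Fix a map $g:\mathbb F_h\to U$ under which every element has at least $h/(2|U|)$ preimages.

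The links are the triples $(v,i,S)\in V_H\times\mathbb F_h\times\mathcal S$. For each $f\in E_H$ and $a,b\in\mathbb F_h$, create a pattern with one ordinary chain for each $v\in f$. The bundles of this chain are

$$\{(v,i,S):g(ai+b)\in S\},\qquad i\in\mathbb F_h.$$

They are nonempty and pairwise disjoint.

We have $m=|V_H|h|\mathcal S|$ and $K=|E_H|h^2$. Use $n=\max\{2m+2,\lceil\sqrt K\rceil\}$ nodes. Then $K\le n^2$ and $n=O(|U|^{1+2\varepsilon})$. By Lemma 2, $OPT$ is the minimum size of a link set serving all patterns.

Suppose that $\varphi$ is satisfiable. Take all links $(v,i,S)$ with $v$ in a minimum vertex cover and $S$ in a minimum set cover. They serve every pattern, so $OPT\le\tau hq$.

Now suppose that $\varphi$ is unsatisfiable, and let $X$ serve every pattern. Call $(v,i)$ *complete* if $\{S:(v,i,S)\in X\}$ covers $U$. Call $v$ *good* if more than $(1-\varepsilon)h$ of its pairs are complete. We claim that the good vertices form a vertex cover.

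Assume that some $f\in E_H$ contains no good vertex. For each $v\in f$ and each incomplete pair $(v,i)$, fix an uncovered element $u_{v,i}$. Choose $a,b$ uniformly at random. For fixed $v$, the events $g(ai+b)=u_{v,i}$ are pairwise independent. The expected number that occur is at least $\varepsilon h/(2|U|)\ge2w$. By Chebyshev's inequality, the probability that none occurs is at most $1/(2w)$.

So for some $a,b$, one such event occurs for every $v\in f$. Then $X$ misses a bundle in every chain of the pattern $(f,a,b)$, a contradiction. This proves the claim.

Counting the links in the complete pairs of good vertices gives

$$|X|\ge(w-1-\varepsilon)\tau\cdot(1-\varepsilon)h\cdot(1-\varepsilon)q\ln|U|.$$

For large instances, $\ln|U|\ge(1-3\varepsilon)\ln n$. Hence the two cases differ by a factor greater than $(R-2-\varepsilon')\ln n$ when $\varepsilon$ is small enough. □

On the same class of instances, Theorem 8 with $\kappa=2$ gives expected ratio at most $(R+\varepsilon')\ln n$ for large $n$.
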